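# A Short Proof of a Wavelet Risk Bound for a GARCH-Type Model with Product-of-Uniforms Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S=\sigma^2Z$, where $\sigma^2$ takes values in $[0,1]$ and $Z$ is an independent product of $\nu$ independent uniform variables. Chesneau and Doosti bounded the mean integrated squared error of a linear wavelet estimator of the density of $\sigma^2$ over Besov balls. They assumed stationary observations, a covariance condition, and a bounded density for $S$. We give a short, self-contained proof that never uses the density of $S$. It yields the same rate, for the same estimator, without the boundedness assumption. We also show that this assumption always fails when $\nu\ge2$.

**Keywords.** Dependent observations, GARCH-type model, linear wavelet estimator, multiplicative censoring, rate of convergence.

**MSC:** 62G07, 62G20.

## 1 Introduction

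We observe $S_1,\dots,S_n$ from a strictly stationary sequence of the form

$$S_i=\sigma_i^2Z_i,\qquad i\in\mathbb Z.\tag{1}$$

The noise $Z_i$ is a product of $\nu$ independent uniform variables and is independent of $\sigma_i^2$. The problem is to recover the density $f$ of $\sigma_i^2$ on $[0,1]$, with the mean integrated squared error (MISE) as the criterion.

Chesneau [6] introduced wavelet estimators for this problem under exponential strong mixing. Chesneau and Doosti [7, Theorem 4.1] then bounded the MISE of the linear estimator over Besov balls, assuming a general covariance condition and a bounded density $f_S$ for $S_1$. For other losses in such models, see [1] and [14]. Estimators of a different kind, built on the Mellin transform, are studied in [2] and, for dependent data, in [4].

The proof in [7], the only one known to us, passes through $f_S$ twice. To show that the estimated coefficients are unbiased, it computes $f_S$, derives an inversion formula for $f$ by differentiation and the binomial theorem, and integrates by parts $\nu$ times. To control their variances, it quotes [6, Proposition 1], which is where $f_S$ must be bounded.

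We keep the usual bias–variance decomposition and remove both passages. Unbiasedness follows from the fundamental theorem of calculus, applied with the value of $\sigma^2$ held fixed. For the variances, we sum over the wavelets before taking expectations, and the sum is then bounded at every point. No result of [6] or [7] is needed. The boundedness assumption also disappears, which matters because no model with $\nu\ge2$ satisfies it.

Both ingredients have antecedents. For one uniform factor, the identity $\mathbb E(h(S)+Sh'(S))=\mathbb E(h(\sigma^2))$ is a standard tool in multiplicative censoring; see Brunel, Comte and Genon-Catalot [5]. Pointwise bounds on sums of basis functions are classical for projection estimators [3]. A squared form of the bound used here appears in [7, (28)], where it serves for the covariances in the $\beta$-mixing case. Our observation is that these two elementary facts suffice for the general theorem.

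Sections 2 and 3 fix the model and the basis. Section 4 states the theorem, and Section 5 applies it to two types of dependence. All proofs are in Section 6.

## 2 Assumptions

The sequence $(S_i)_{i\in\mathbb Z}$ in (1) is strictly stationary. Each $\sigma_i^2$ takes values in $[0,1]$, has density $f\in\mathbb L^2([0,1])$, and is independent of $Z_i$. For a known integer $\nu\ge1$, each $Z_i$ is distributed as

$$U_1U_2\cdots U_\nu,\tag{2}$$

where $U_1,\dots,U_\nu$ are independent and uniform on $[0,1]$.

## 3 Wavelets and Besov Balls

As in [7], we use the orthonormal Daubechies wavelets on $[0,1]$ constructed in [8], of order high enough to be of class $\mathcal C^\nu$. Throughout, $k$ runs over $\{0,\dots,2^j-1\}$. There is an integer $\tau\ge1$ such that, for each $j\ge\tau$, the scaling functions $\phi_{j,k}$ and the wavelets $\psi_{\ell,k}$ of levels $\ell\ge j$ form an orthonormal basis of $\mathbb L^2([0,1])$.

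By construction, $\phi_{j,k}(x)=2^{j/2}\theta(2^jx-k)$, where $\theta$ belongs to a fixed finite family: the interior scaling function and its boundary modifications. Each $\theta$ is $\mathcal C^\nu$ on its domain, which is a line or a closed half-line, and all of them vanish outside some interval $[-L,L]$. At most $2L+1$ indices $k$ therefore contribute at a given $x$. The chain rule gives a constant $A$ such that

$$\sum_k|\phi_{j,k}^{(u)}(x)|\le A\,2^{j(u+1/2)},\qquad x\in[0,1],\quad j\ge\tau,\quad 0\le u\le\nu.\tag{3}$$

Write $\alpha_{j,k}=\int_0^1f\phi_{j,k}$ and $\beta_{j,k}=\int_0^1f\psi_{j,k}$. For $s,M>0$, membership of $f$ in the Besov ball $B^s_{2,\infty}(M)$ means, as in [7], that

$$\sum_k\beta_{j,k}^2\le M^*2^{-2js},\qquad j\ge\tau,\tag{4}$$

where $M^*$ is a constant depending on $M$.

## 4 Estimator and result

### 4.1 Linear wavelet estimator

Define $T(h)(x)=(xh(x))'$, and let $T_\ell$ be the $\ell$-th iterate of $T$, with $T_0$ the identity. The estimator of [6, 7] at level $j_0\ge\tau$ is

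$$\hat f=\sum_k\hat\alpha_{j_0,k}\,\phi_{j_0,k},\qquad\hat\alpha_{j,k}=\frac1n\sum_{i=1}^nT_\nu(\phi_{j,k})(S_i).\tag{5}$$

### 4.2 Result

**Theorem 4.1.** *In the setting of Sections 2 and 3, let $f\in B^s_{2,\infty}(M)$ with $s,M>0$. Assume that, for some $\gamma\ge2\nu$, $\delta\in[0,1)$ and $C_0>0$, and for all $j\ge\tau$,*

$$\sum_k\sum_{m=1}^n\big|\operatorname{Cov}\big(T_\nu(\phi_{j,k})(S_m),T_\nu(\phi_{j,k})(S_0)\big)\big|\le C_0\,2^{j(\gamma+1)}n^\delta.\tag{6}$$

*Put $r=n^{(1-\delta)/(2s+\gamma+1)}$, and take any integer $j_0\ge\tau$ such that*

$$r/2\le2^{j_0}\le2^\tau r.\tag{7}$$

*Then the estimator (5) satisfies*

$$\mathbb E\left(\int_0^1(\hat f(x)-f(x))^2dx\right)\le Cn^{-2s(1-\delta)/(2s+\gamma+1)},$$

*where $C$ depends only on $s$, $M^*$, $\nu$, $\gamma$, $C_0$ and the basis.*

Condition (6) is condition (9) of [7]. The level used there, for which $2^{j_0}$ is $r$ rounded to an integer, satisfies (7). Moreover, (7) can be met for every $n$: take the least $j_0\ge\tau$ with $2^{j_0}\ge r$.

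Theorem 4.1 thus contains [7, Theorem 4.1], which assumes in addition that $f_S$ is bounded. The next statement shows how restrictive that assumption is. It plays no part in the proof of the theorem.

**Proposition 4.1.** *In the setting of Section 2, $S_1$ has a bounded density if and only if $\nu=1$ and $\mathbb E(1/\sigma_1^2)<\infty$.*

By contrast, (6) holds for independent observations, whatever the value of $\nu$.

## 5 Applications

### 5.1 Application to mixing sequences

**Definition 5.1.** The $m$-th strong mixing coefficient of $(S_i)_{i\in\mathbb Z}$ is

$$a_m=\sup|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|,$$

where $E$ ranges over the events generated by $(S_i)_{i\le0}$ and $F$ over those generated by $(S_i)_{i\ge m}$.

**Proposition 5.1.** *In the setting of Sections 2 and 3, let $f\in B^s_{2,\infty}(M)$, and assume that $\sum_{m=1}^na_m=O(n^\delta)$ for some $\delta\in[0,1)$. Choose $j_0$ by (7) with $\gamma=2\nu$. Then the MISE of $\hat f$ is $O(n^{-2s(1-\delta)/(2s+2\nu+1)})$.*

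The coefficient $a_m$ is at most the $\beta$-mixing coefficient and at most the $\rho$-mixing coefficient at lag $m$ (see [9]). Also, $a_m\le m^qa_m^q$ for $q\in(0,1)$. Proposition 5.1 therefore contains Propositions 5.1, 5.2 and 5.5 of [7], with no bound on marginal or joint densities. Its proof borrows the random signs that Rio [13, Chapter 1] uses for projection density estimators.

### 5.2 Application to positive quadrant dependence

**Definition 5.2.** The pair $(S_m,S_0)$ is positive quadrant dependent [11] if, for all $x,y\in[0,1]$,

$$H_m(x,y):=\mathbb P(S_m>x,\,S_0>y)-\mathbb P(S_m>x)\,\mathbb P(S_0>y)\ge0.$$

**Proposition 5.2.** *In the setting of Sections 2 and 3, let $f\in B^s_{2,\infty}(M)$, and let the basis be of class $\mathcal C^{\nu+1}$. Assume that $(S_m,S_0)$ is positive quadrant dependent for every $m\ge1$, and that $\sum_{m=1}^n\operatorname{Cov}(S_m,S_0)=O(n^\delta)$ for some $\delta\in[0,1)$. Choose $j_0$ by (7) with $\gamma=2\nu+2$. Then the MISE of $\hat f$ is $O(n^{-2s(1-\delta)/(2s+2\nu+3)})$.*

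The corresponding denominator in [7, Proposition 5.4], whose proof also uses $\nu+1$ derivatives, is $2s+2\nu+4$. We do not revisit [7, Proposition 5.3], which obtains a faster rate from bounded joint densities and a stronger covariance condition.

**Conclusions and Perspectives.** The risk bound of [7] needs no information on the density of the observations. The level $j_0$ still depends on $s$, $\gamma$ and $\delta$. Adaptive choices and lower bounds are not addressed here.

## 6 Proofs

At a fixed level $j\ge\tau$, we write $g_k=T_\nu(\phi_{j,k})$.

**Proof of Theorem 4.1.** Take $j=j_0$.

**Step 1: $T$ undoes one uniform factor.** For $h\in\mathcal C^1([0,1])$ and $x\in[0,1]$,

$$\int_0^1T(h)(xt)\,dt=\int_0^1\frac{d}{dt}\big(t\,h(xt)\big)\,dt=h(x).$$

Integrating out $U_\nu,\dots,U_1$ in turn gives $\mathbb E\big(g_k(xU_1\cdots U_\nu)\big)=\phi_{j,k}(x)$ for each $x\in[0,1]$. Since $\sigma_i^2$ is independent of $Z_i$, integration against $f(x)\,dx$ yields $\mathbb E(g_k(S_i))=\alpha_{j,k}$. Hence $\hat\alpha_{j,k}$ is unbiased.

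**Step 2: a pointwise bound.** We have $T(x^uh^{(u)})=(u+1)x^uh^{(u)}+x^{u+1}h^{(u+1)}$. By induction,

$$T_\nu(h)(x)=\sum_{u=0}^\nu c_u\,x^uh^{(u)}(x),\tag{8}$$

with constants $c_u\ge0$ depending only on $\nu$. Setting $K=A\sum_uc_u$, we obtain from (3) that

$$\sum_k|g_k(x)|\le K2^{j(\nu+1/2)},\qquad x\in[0,1].\tag{9}$$

In particular, $\sum_kg_k(S_0)^2\le K^22^{j(2\nu+1)}$.

**Step 3: the risk.** Expand $n^2\operatorname{Var}(\hat\alpha_{j,k})$ into covariances. Lag $0$ occurs $n$ times, and each lag $m\ge1$ occurs at most $2n$ times. By stationarity,

$$\operatorname{Var}(\hat\alpha_{j,k})\le\frac1n\,\mathbb E\big(g_k(S_0)^2\big)+\frac2n\sum_{m=1}^n|\operatorname{Cov}(g_k(S_m),g_k(S_0))|.$$

Parseval's identity and Step 1, followed by Step 2, (6) and (4), now give

$$\begin{aligned}\mathbb E\left(\int_0^1(\hat f-f)^2\right)&=\sum_k\operatorname{Var}(\hat\alpha_{j,k})+\sum_{\ell\ge j}\sum_{k=0}^{2^\ell-1}\beta_{\ell,k}^2\\&\le K^2\,\frac{2^{j(2\nu+1)}}n+2C_0\,\frac{2^{j(\gamma+1)}}{n^{1-\delta}}+\frac{M^*}{1-2^{-2s}}\,2^{-2js}.\end{aligned}$$

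Recall that $2\nu\le\gamma$, $\delta\ge0$ and $n^{1-\delta}=r^{2s+\gamma+1}$. By (7), each of the three terms is at most a constant times $r^{-2s}$, which is the announced rate. $\square$

**Proof of Proposition 4.1.** Let $\nu\ge2$. Since $\sigma_1^2\le1$, we have for $x\in(0,1)$

$$\mathbb P(S_1\le x)\ge\mathbb P(U_1U_2\le x)=x(1-\ln x).$$

Thus $\mathbb P(S_1\le x)/x\to\infty$ as $x\downarrow0$, which rules out a bounded density. If $\nu=1$, then $f_S(x)=\int_x^1f(y)y^{-1}dy$, and this increases to $\mathbb E(1/\sigma_1^2)$ as $x\downarrow0$. $\square$

**Proof of Proposition 5.1.** We use Ibragimov's inequality [10]: if $G$ and $G^*$ are bounded measurable functions, then

$$|\operatorname{Cov}(G(S_m),G^*(S_0))|\le4a_m\|G\|_\infty\|G^*\|_\infty.$$

Fix $j$ and $m$, and let $\eta_k\in\{-1,1\}$ be the sign of $\operatorname{Cov}(g_k(S_m),g_k(S_0))$, chosen arbitrarily if the covariance is zero. For $\varepsilon\in\{-1,1\}^{2^j}$, set

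$$G_\varepsilon=\sum_k\varepsilon_k\eta_kg_k,\qquad G^*_\varepsilon=\sum_k\varepsilon_kg_k.$$

By (9), both functions are bounded by $K2^{j(\nu+1/2)}$. Averaging $\operatorname{Cov}(G_\varepsilon(S_m),G^*_\varepsilon(S_0))$ over all $\varepsilon$ cancels the terms with distinct indices. Therefore

$$\sum_k|\operatorname{Cov}(g_k(S_m),g_k(S_0))|\le4K^22^{j(2\nu+1)}a_m.$$

Summing over $m$ gives (6) with $\gamma=2\nu$, and Theorem 4.1 applies. $\square$

**Proof of Proposition 5.2.** We follow the Hoeffding–Newman argument [11, 12], summing over $k$ before taking a supremum. For $g\in\mathcal C^1([0,1])$, write $g(z)=g(0)+\int_0^1g'(x)\mathbf 1_{\{z>x\}}dx$. Fubini's theorem gives

$$\operatorname{Cov}(g(S_m),g(S_0))=\int_0^1\!\!\int_0^1g'(x)g'(y)H_m(x,y)\,dx\,dy.$$

The choice $g(x)=x$ shows that $\iint H_m=\operatorname{Cov}(S_m,S_0)$.

Since the basis is $\mathcal C^{\nu+1}$, (3) also holds for $u=\nu+1$, with a possibly larger $A$. Differentiating (8) then yields $\sum_k|g_k'(x)|\le K_12^{j(\nu+3/2)}$ on $[0,1]$, where $K_1$ depends only on $\nu$ and the basis. As $H_m\ge0$,

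$$\sum_k|\operatorname{Cov}(g_k(S_m),g_k(S_0))|\le K_1^22^{j(2\nu+3)}\operatorname{Cov}(S_m,S_0).$$

Summing over $m$ gives (6) with $\gamma=2\nu+2$, and Theorem 4.1 applies. $\square$
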